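\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\mathrm{OPT}}

\title{A Sharp Threshold for Accelerating Greedy\\ in Black-Box Robust Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust subset selection asks for $k$ out of $n$ items that maximize the minimum $F$ of several monotone objectives. Bian, Zhou and Qian showed that the greedy algorithm reaches the ratio $1-e^{-\beta\gamma}$ with about $nk$ evaluations of $F$, where $\beta$ measures the correlation of the objectives and $\gamma$ their closeness to submodularity. For one objective, this cost can be made linear in $n$ with an arbitrarily small loss. We prove that this is impossible in the robust setting for algorithms that access only $F$. Fix $\beta\in(0,1]$ and $\gamma\in(0,1)$, and consider instances with correlation ratio at least $\beta$ at all sets of size below $k$ and diminishing-returns ratio at least $\gamma$. Exceeding the ratio $1-e^{-\beta\gamma^2}$ by a constant requires $\Omega(nk)$ evaluations, for large $k$ up to a small power of $n$. This holds for randomized algorithms and a sufficiently large constant number of objectives, so the cost of the greedy algorithm is optimal in this range. The threshold is exact: given $\beta,\gamma\in(0,1]$, every fixed ratio below $1-e^{-\beta\gamma^2}$ can be reached by a randomized algorithm with $O(n\log^2k)$ evaluations, for any number of objectives.
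\end{abstract}

\section{Introduction}

In subset selection, one chooses at most $k$ items from a ground set $V$ of size $n$ to maximize an objective. Influence maximization~\cite{KKT} and sparse regression~\cite{DK} are standard examples. For a monotone submodular objective, the greedy algorithm attains the ratio $1-1/e$~\cite{NWF} with about $nk$ evaluations.

Most of these evaluations can be saved. Thresholding~\cite{BV} and random sampling~\cite{MBKVK} give the ratio $1-1/e-\epsilon$ at nearly linear cost, and both techniques extend to non-submodular objectives~\cite{KSCT,KEDNG}. In particular, for submodularity ratio $\gamma$, sampling gives the ratio $1-e^{-\gamma}-\epsilon$ in expectation with $O(n\log(1/\epsilon))$ evaluations~\cite{KEDNG}.

When the objective is uncertain, one is led to the robust problem
\begin{equation}\label{eq:problem}
\max\nolimits_{X\subseteq V,\,|X|\le k}F(X),\qquad F(X)=\min\nolimits_{1\le i\le m}f_i(X).
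\end{equation}
Krause et al.~\cite{KMGG} showed that it is inapproximable even for submodular objectives, unless P${}={}$NP. If the objectives are submodular, can be evaluated separately, and are few compared with $k$, ratios close to $1-1/e$ are possible~\cite{CVZ,Udwani,SM}. Hou and Clark~\cite{HC} handled any number of submodular objectives by introducing a correlation ratio. Bian, Zhou and Qian~\cite{BZQ} removed the submodularity assumption. They proved guarantees of the form $1-e^{-\beta\gamma}$, where $\beta$ is a correlation ratio, for the greedy algorithm and for an evolutionary algorithm, EPORSS. Both algorithms use $F$ as a black box, and their running time is measured in evaluations of $F$. The bounds are $nk$ for the former and $2ek^2n$ in expectation for the latter. As EPORSS needed fewer than $nk$ evaluations in their experiments, they also asked about its average-case running time.

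This paper determines what ratio can be kept if the greedy algorithm is to be accelerated. We let $\gamma$ bound the diminishing-returns ratio, and hence also the submodularity ratio, and let $\beta$ bound the correlation ratio at all sets of size below $k$. First, we prove that for fixed $\gamma<1$, every randomized algorithm needs $\Omega(nk)$ evaluations of $F$ to exceed $1-e^{-\beta\gamma^2}$ by a constant, provided that $k$ is large and at most a small power of $n$. The hard instances have constantly many objectives, which may even be perfectly correlated ($\beta=1$). Next, we give an algorithm that reaches every fixed ratio below $1-e^{-\beta\gamma^2}$ with $O(n\log^2k)$ evaluations. Setting $\gamma=1$ shows that acceleration costs almost nothing for submodular objectives, just as for a single objective. It is therefore the combination of robustness and non-submodularity, the setting of~\cite{BZQ}, that makes $nk$ evaluations necessary.

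For a single submodular objective, the lower bounds on the cost of a fixed ratio below $1-1/e$ are nearly linear in $n$~\cite{LFKK,PR}, and cannot be superlinear. The closest superlinear bound that we know is the recent $\Omega(n^{4/3})$ bound for $k=\lfloor n^{2/3}\rfloor$ in~\cite{Faster}. It concerns deterministic algorithms that guarantee $1-1/e$ with no loss, and its order is $n\sqrt k$. In the robust setting, our bound has the full order $nk$, allows randomization, and tolerates a constant loss in the ratio. It does not apply to algorithms that observe the values $f_i(X)$ separately.

\section{Preliminaries}

All objectives are monotone and satisfy $f_i(\emptyset)=0$. We write $X+v=X\cup\{v\}$, $f(v\mid X)=f(X+v)-f(X)$, $(x)_+=\max\{x,0\}$ and $[q]=\{1,\ldots,q\}$. The optimal value of Eq.~\eqref{eq:problem} is $\opt$. An algorithm may adaptively evaluate $F$ on any subsets, including infeasible ones, and must output a set of size at most $k$. Only evaluations are counted.

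\begin{definition}[Diminishing-Returns Ratio~\cite{LLN,KSCT}]
A monotone function $f$ has diminishing-returns (DR) ratio at least $\gamma$ if $f(v\mid X)\ge\gamma f(v\mid Y)$ for all $X\subseteq Y\subseteq V$ and $v\notin Y$.
\end{definition}

By telescoping, such a function satisfies $\sum_{v\in S\setminus X}f(v\mid X)\ge\gamma(f(X\cup S)-f(X))$ for all $X$ and $S$. That is, its submodularity ratio~\cite{DK} is at least $\gamma$.

\begin{definition}[Correlation Ratio~\cite{HC,BZQ}]
An item $u\notin X$ is $\beta$-common at $X$ if $f_i(u\mid X)\ge\beta f_i(v\mid X)$ for all $i\in[m]$ and $v\notin X$. The correlation ratio $\beta_X$ is the largest $\beta\le1$ for which such an item exists.
\end{definition}

\begin{definition}[$(\beta,\gamma)$-Instance]
An instance of Eq.~\eqref{eq:problem} is a $(\beta,\gamma)$-instance if every $f_i$ has DR ratio at least $\gamma$, and $\beta_X\ge\beta$ whenever $|X|\le k-1$.
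\end{definition}

By Theorems~1 and~2 of~\cite{BZQ}, the greedy algorithm and EPORSS both attain the ratio $1-e^{-\beta\gamma}$ on every $(\beta,\gamma)$-instance. We will use the inequality behind these theorems. Taking $S$ above to be an optimal set shows that, if $u$ is $\beta$-common at $X$, then
\begin{equation}\label{eq:onestep}
f_i(u\mid X)\ge(\beta\gamma/k)\cdot(\opt-f_i(X))\qquad\text{for all }i\in[m].
\end{equation}

\section{The Lower Bound}\label{sec:lower}

Theorem~\ref{thm:lower} shows that an algorithm using a small enough fraction of the evaluations of the greedy algorithm loses a factor $\gamma$ in the exponent.

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1]$ and $\gamma,\epsilon\in(0,1)$. There are constants $m$, $k_0$ and $c>0$ such that, whenever $k_0\le k\le n^c$, some distribution over $(\beta,\gamma)$-instances with $m$ objectives has the following property. Every randomized algorithm making at most $cnk$ evaluations of $F$ outputs, with probability at least $1-\epsilon$, a set $X$ with
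\[
F(X)\le(1-e^{-\beta\gamma^2}+\epsilon)\cdot\opt.
\]
\end{theorem}

In this range of $k$, every fixed ratio in $(1-e^{-\beta\gamma^2},\,1-e^{-\beta\gamma}]$ thus costs $\Theta(nk)$ evaluations. The distribution does not depend on the algorithm. Hence EPORSS, and every variant guided only by $F$ and the subset size, needs $\Omega(nk)$ evaluations on average over this distribution to reach such a ratio.

The proof relies on Lemma~\ref{lem:bonus}, which supplies a \emph{bonus function}. Every small set has an item of nearly the largest possible gain, yet collecting $\Omega(k)$ such gains takes $\Omega(nk)$ queries. The lemma is proved in Section~\ref{sec:bonus}.

\begin{lemma}\label{lem:bonus}
Fix integers $w\ge10$ and $C\ge1$, and let $\delta=1/w$ and $K=Ck$. There is $c>0$ such that, for all sufficiently large $k$ and all $n\ge K^{8w}$, there is a random pair $(b,D)$, where $b:2^V\to\mathbb R$, $b(\emptyset)=0$, $D\subseteq V$ and $|D|\ge n^{3/4}$, with the following properties. The first three hold for every outcome.
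\begin{enumerate}
\item[(B1)] $0\le b(v\mid X)\le1+2\delta$ for all $X$ and $v$.
\item[(B2)] For every $X$, all items of $D\setminus X$ have the same gain $b(v\mid X)$, which is at most $2\delta$.
\item[(B3)] If $|X|\le K$, some item $v\notin X\cup D$ has $b(v\mid X)\ge1-\delta$.
\item[(B4)] If an algorithm queries $b$ at most $cnk$ times, on sets of size at most $K$, and outputs $X$ with $|X|\le k$, then $b(X)\le3\delta k$ with probability at least $1-2\delta$.
\end{enumerate}
\end{lemma}

We now build the objectives. Choose $\lambda\in(\gamma,1)$ with $e^{-\beta\gamma^2}-e^{-\beta\lambda^2}\le\epsilon/2$, and then a large integer $w=1/\delta$. Put
\[
a=\beta\lambda^2,\quad \theta=\lambda-6\delta,\quad m=w^2+w,\quad C=\lceil m+(\ln w)/a\rceil,\quad \rho=1-a/k.
\]
We require $\theta\ge\lambda^2$, so that $0\le\beta\theta-a\le1$. Draw $(b,D)$ from Lemma~\ref{lem:bonus}. Then draw disjoint $k$-subsets $H_1,\ldots,H_m$ of $D$ uniformly at random, and let $H$ be their union. For $X\subseteq V$, write $s=|X\cap H|$, $s_i=|X\cap H_i|$ and $\bar s_i=s-s_i$. Define
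\begin{align*}
\psi_i(x)&=\begin{cases}\theta,&x<2w\ \text{ or }\ i\delta^2k-2\delta k<x\le i\delta^2k,\\ 1,&\text{otherwise},\end{cases}\\
z_i(X)&=\sum_{x=0}^{\bar s_i-1}\psi_i(x)+\beta\theta s_i+9\delta(s-2w)_+-(\beta\theta-a)\,\mathbf 1[s_i\ge1]\,(1-\delta\bar s_i)_+,\\
y(X)&=|X\setminus H|+(1/\lambda-1)\,b(X),\\
r_i(X)&=(1-z_i(X)/k)\,\rho^{y(X)},\qquad f_i(X)=1-\max\{\delta,r_i(X)\}.
\end{align*}
An item outside $H$ reduces the residual $r_i$ by a fraction $\beta\lambda^2/k$ if it earns no bonus, and by about $\beta\lambda/k$ if it earns a full bonus. The set $H$ contains a nearly perfect solution. Planting a solution that is invisible until several of its items are queried together is a classical idea~\cite{NW}, used for non-submodular functions in~\cite{HFWK}. Here $f_i$ conceals the items of $H_i$. The objectives take turns having the low slope $\theta$, which keeps a $\beta$-common item available inside $H$.

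Lemma~\ref{lem:instance} collects the properties of the instance. Its proof is in the appendix.

\begin{lemma}\label{lem:instance}
If $w$ is large enough, and $k$ is large enough given $w$, then the functions $f_1,\ldots,f_m$ always form a $(\beta,\gamma)$-instance with $\opt\ge1-4\delta$. Moreover, if $|X\cap H|\le1$ or $|X|>K$, then $F(X)$ equals
\[
F_0(X)=1-\max\big\{\delta,\ \rho^{|X|+(1/\lambda-1)b(X)}\big\},
\]
and this value is $1-\delta$ when $|X|>K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c$ from Lemma~\ref{lem:bonus}, decreased if necessary so that $c\le1/(16w)$, and take $k_0\ge C$ large. Then $n\ge K^{8w}$. By fixing the random bits, it suffices to consider a deterministic algorithm.

Run the algorithm on $F_0$. A query of size above $K$ can be answered without $b$, and any other query needs one value of $b$. By (B4), the output $X$ has $b(X)\le3\delta k$ with probability at least $1-2\delta$.

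Given $(b,D)$, this run does not depend on $H$. A fixed set of size at most $K$ contains two items of $H$ with probability at most $(Kmk/|D|)^2=O(k^4n^{-3/2})$. The probability that this happens for the output or for some query of size at most $K$ is therefore $O(k^5n^{-1/2})$, which is at most $\delta$ for large $k$. If it does not happen, Lemma~\ref{lem:instance} shows that the runs on $F$ and $F_0$ coincide and that $F(X)=F_0(X)$. Thus, with probability at least $1-3\delta$,
\[
\frac{F(X)}{\opt}\le\frac{1-\rho^{(1+3\delta/\lambda)k}}{1-4\delta}.
\]
For large $w$ and $k$, we have $3\delta\le\epsilon$, and the right-hand side is at most $1-e^{-\beta\lambda^2}+\epsilon/2$. The choice of $\lambda$ completes the proof.
\end{proof}

\section{The Sample-or-Scan Algorithm}

We next show that the ratio in Theorem~\ref{thm:lower} cannot be lowered.

\begin{theorem}\label{thm:upper}
Fix $\beta,\gamma\in(0,1]$ and $\epsilon\in(0,1)$. Given these parameters and a $(\beta,\gamma)$-instance with $2\le k\le n$, a randomized algorithm makes $O(n\log^2k)$ evaluations of $F$ and finds, with probability at least $1-\epsilon$, a set $X$ with $|X|\le k$ and
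\[
F(X)\ge(1-e^{-\beta\gamma^2}-\epsilon)\cdot\opt.
\]
The implied constant depends on $\beta,\gamma,\epsilon$ but not on $m$.
\end{theorem}

For $m=1$, the exponent $\gamma^2$ also arises from the threshold algorithm of Kuhnle et al.~\cite{KSCT}. Their analysis uses the fact that a rejected item cannot later gain much more. This fails for $F$, because the objective attaining the minimum can change.

Let $\eta=\epsilon/4$, $\kappa=\beta\gamma^2/k$, $\ell=1+\lceil\ln k/\ln(1+\beta\gamma\eta/3)\rceil$ and $g=\eta k/\ell$. Given a target $T$, call an item $v\notin X$ \emph{good} if
\[
F(v\mid X)\ge(1-\eta)\kappa\,(T-F(X)).
\]
Algorithm~\ref{alg} finds good items by sampling, as in~\cite{MBKVK}, while they are plentiful. When they are scarce, it adds all of them at once. We call this a \emph{batch step}.

\begin{algorithm}[ht]
\caption{Sample-or-Scan}\label{alg}
\textbf{Input}: the ground set $V$, the function $F$, the budget $k$ and a target $T$\\
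\textbf{Output}: a set of at most $k$ items\\
\textbf{Process}:
\begin{algorithmic}[1]
\STATE Let $X=\emptyset$;
\WHILE{$|X|<k-g$ and $F(X)<2T/3$}
\IF{a fresh coin with success probability $1/n$ succeeds}
\STATE Compute the set $G$ of all good items, and let $X=X\cup G$ if $|G|\le g$
\ELSE
\STATE Draw $v\in V$ uniformly, and let $X=X+v$ if $v$ is good
\ENDIF
\ENDWHILE
\RETURN $X$
\end{algorithmic}
\end{algorithm}

The analysis relies on Lemma~\ref{lem:batch}, proved in the appendix. Intuitively, good items are scarce only if a few items can greatly increase some objective. By correlation, the common items in all earlier batches increased that objective at a comparable rate. This can happen only logarithmically often.

\begin{lemma}\label{lem:batch}
If $0<T\le\opt$, Algorithm~\ref{alg} makes at most $\ell$ batch steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The loop condition ensures that the output is feasible. Suppose that $0<T\le\opt$. If the loop ends with $F(X)\ge2T/3$, then $F(X)\ge(1-e^{-\beta\gamma^2})T$. Otherwise $|X|\ge k-g$, and by Lemma~\ref{lem:batch}, at least $k-g-\ell g\ge(1-2\eta)k$ items were added in line~6. Each multiplied $T-F(X)$ by at most $1-(1-\eta)\kappa$, and batch steps never increase this quantity. In both cases,
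\begin{equation}\label{eq:value}
F(X)\ge\big(1-e^{-(1-3\eta)\beta\gamma^2}\big)T\ge(1-3\eta)\big(1-e^{-\beta\gamma^2}\big)T.
\end{equation}

An iteration with more than $g$ good items adds one with probability at least $g/(2n)$, so there are at most $2nk/g$ such iterations in expectation. Any other iteration is a batch step with probability $1/n$, so there are at most $n\ell$ of these in expectation. Given the past, an iteration costs at most three evaluations in expectation. The expected total is therefore at most $9n\ell/\eta$. We stop the run after $\lceil9n\ell/(\eta\epsilon)\rceil$ evaluations. By Markov's inequality, this interrupts it with probability at most $\epsilon$.

Finally, compute $F_1=\max_vF(\{v\})$. Eq.~\eqref{eq:onestep} at $X=\emptyset$ gives $F_1\le\opt\le kF_1/(\beta\gamma)$. If $F_1=0$, return $\emptyset$. Otherwise, run the algorithm for the $O(\log k)$ targets $F_1(1+\eta)^j$ in this interval and return the best set found. One target lies in $[(1-\eta)\opt,\opt]$, and Eq.~\eqref{eq:value} gives the claim.
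\end{proof}

\section{Analysis of the Bonus Function}\label{sec:bonus}

It remains to prove Lemma~\ref{lem:bonus}. The bonus will come from $O(k)$ hidden blocks of constant size. Property (B3) forces $b$ to give hints about these blocks. The difficulty is group testing: if one query could test $k$ items for a hint, a block could be found with about $n/k$ queries. We prevent this with a code that restricts the hints to a constant number of items of each query. Additional \emph{flag} items provide the gain required by (B3) while a set is being extended to a codeword.

Split $V$ into a set $A$ of $\lfloor n/2\rfloor$ flags and the remainder $W$. Color $W$ as evenly as possible with $q=\lceil n^{\delta/4}\rceil$ colors. Let $U$ be the disjoint union of $A$ and $[q]$. Define $\pi:V\to U$ to fix each flag and to send each item of $W$ to its color. We use $N=K+1$ blocks and the constants
\[
t=32w,\quad p=wt,\quad h=4p,\quad R=w(h+t),\quad L=2(h+p+R)+1,\quad B=R+2t+1.
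\]
Lemma~\ref{lem:code} provides a code that is easy to reach from any small set but has few codewords near it. Its proof, by the Lov\'asz local lemma, is in the appendix.

\begin{lemma}\label{lem:code}
For large $n\ge K^{8w}$, there is a family $\mathcal C$ of pairs $(Y,j)$, with $Y\subseteq U$ and $j\in[N]$, such that for every $Z\subseteq U$ with $|Z|\le K$:
\begin{enumerate}
\item[(a)] for each $j\in[N]$, there is $(Y,j)\in\mathcal C$ such that $Y$ consists of $Z$ and $h$ further flags;
\item[(b)] at most $L$ pairs $(Y,j)\in\mathcal C$ satisfy both $|(Y\cap A)\setminus Z|\le p$ and $|Z\setminus Y|+|(Y\setminus A)\setminus Z|\le R$.
\end{enumerate}
\end{lemma}

Fix such a family. For $X\subseteq V$ and $(Y,j)\in\mathcal C$, let
\[
X_Y=\{v\in X:\pi(v)\notin Y\},\qquad \mu=|(Y\cap A)\setminus X|,\qquad \nu=|X_Y|+|(Y\setminus A)\setminus\pi(X)|.
\]
Call $(Y,j)$ \emph{active} at $X$ if $\mu\le p$ and $\nu\le R$. If $|X|\le K$, then (b) with $Z=\pi(X)$ shows that at most $L$ pairs are active.

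Let the blocks $P_1,\ldots,P_N$ be independent uniform $B$-subsets of $W$, and write $x_j=|X\cap P_j|$. The \emph{mask} $M_{Y,j}$ consists of the first $t$ items of $P_j$, in a fixed order of $W$, whose colors lie in $Y$. If there are fewer than $t$ such items, it consists of all of them. Define
\begin{align}
\phi_{Y,j}(X)&=-\mu-\delta\nu-\delta(x_j-t)_++\big(\min\{x_j,t\}-|X\cap M_{Y,j}|-\delta\mu\big)_+,\label{eq:phi}\\
b(X)&=\delta|X|+\sum_{l=1}^N(x_l-t)_++\Phi(X)-\Phi(\emptyset),\qquad \Phi=\max_{(Y,j)\in\mathcal C}\phi_{Y,j}.\nonumber
\end{align}
We call the last term of Eq.~\eqref{eq:phi} the \emph{hint}. Let $D$ be the set of items of color $1$ that lie in no block. For large $n$, we have $|D|\ge n/(4q)-NB\ge n^{3/4}$. The blocks are pairwise disjoint with probability $1-O(K^2/n)=1-o(1)$. The distribution in Lemma~\ref{lem:bonus} is that of $(b,D)$ conditioned on this event.

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
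Assume for now that the blocks are disjoint. If $|X|\le K$, some block $P_j$ misses $X$, and (a) gives a pair $(Y,j)$ with $\mu=h$ and $\nu=0$. Since the hint is at most $t$,
\begin{equation}\label{eq:range}
-h\le\Phi(X)\le t\qquad\text{for }|X|\le K.
\end{equation}

\emph{Properties (B1) and (B2).} Up to an additive constant, $b$ is the maximum of the functions
\[
\Psi_{Y,j}(X)=\delta|X|+\sum\nolimits_l(x_l-t)_++\phi_{Y,j}(X).
\]
Consider the gain of an item $v\notin X$ on $\Psi_{Y,j}$. A flag in $Y$ gains between $1+\delta$ and $1+2\delta$, and any other flag gains $0$. For $v\in W$, the part $\delta|X|-\delta\nu$ gains $0$ if $\pi(v)\notin Y$, and $\delta$ or $2\delta$ otherwise. The remaining terms together gain:
\begin{itemize}
\item $0$ if $v$ lies in no block, and $0$ or $1$ if $v\in P_l$ with $l\ne j$;
\item a value in $[0,1]$ if $v\in P_j$ and $x_j<t$;
\item $1-\delta$ if $v\in P_j\setminus M_{Y,j}$ and $x_j\ge t$;
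\item a value in $[-\delta,1-\delta]$ if $v\in M_{Y,j}$ and $x_j\ge t$.
\end{itemize}
In the last case $\pi(v)\in Y$. Hence the total gain always lies in $[0,1+2\delta]$, and it lies in $[0,2\delta]$ for $v\in D$. Such bounds pass to a maximum. For $v\in D\setminus X$, the value $\Psi_{Y,j}(X+v)$ does not depend on $v$. This proves (B1) and (B2).

\emph{Property (B3).} Let $(Y,j)$ attain $\Phi(X)$. By (B2), it suffices to find any item that gains at least $1-\delta$ on $\Psi_{Y,j}$. If $\mu>0$, take a missing flag of $Y$. Suppose that $\mu=0$. Eq.~\eqref{eq:range} gives $\delta(x_j-t)_+\le h+t$, so $x_j\le R+t$. By the choice of $B$, there is $v\in P_j\setminus(X\cup M_{Y,j})$. If $x_j\ge t$, it gains at least $1-\delta$. If $x_j<t$, it raises the expression inside the hint by $1$. That expression is already nonnegative, because $|X\cap M_{Y,j}|\le\min\{x_j,t\}$. So $v$ gains at least $1$.

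\emph{Information in one query.} Let $|X|\le K$. Say that $X$ \emph{probes} $(j,v)$ if $v\in X_Y$ for some active pair $(Y,j)$. Let $\Gamma(X)$ be the set of colors that occur in $\pi(X)$ or in the set $Y$ of an active pair. There are at most $LR$ probes, and $|\Gamma(X)|\le K+LR$. Neither the probes nor $\Gamma(X)$ depend on the blocks. Say that $X$ \emph{exposes} $j$ if
\begin{enumerate}
\item[(i)] $X$ probes $(j,v)$ for some $v\in P_j$, or
\item[(ii)] more than $t$ items of $P_j$ have colors in $\Gamma(X)$.
\end{enumerate}
Let $E(X)$ be the set of exposed indices. For $E\subseteq[N]$, let $b_E$ be defined like $b$, with $P_j$ replaced by $\emptyset$ for all $j\notin E$. We claim that
\begin{equation}\label{eq:local}
b(X)=b_{E(X)}(X).
\end{equation}
The value $\Phi(\emptyset)$ does not depend on the blocks. Let $j\notin E(X)$. As (ii) fails, $x_j\le t$. Thus $P_j$ can affect $b(X)$ only through the hints of pairs $(Y,j)$. If $\mu>p$, the hint is zero. If $(Y,j)$ is active, the failure of (i) implies that all items of $X\cap P_j$ have colors in $Y$, and the failure of (ii) implies that they are all masked. The hint is again zero. In the remaining case $\nu>R$, and $\phi_{Y,j}(X)<t-\delta R=-h$ both before and after the replacement. Eq.~\eqref{eq:range} holds in both situations, so this pair does not attain the maximum. This proves Eq.~\eqref{eq:local}.

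\emph{Property (B4).} Now let the blocks be independent, without conditioning. Fix a deterministic algorithm and treat its output as a last query. We may assume that it makes at most $Q=cnk+1$ queries, all of size at most $K$, whatever answers it receives. In the \emph{simulated run}, answer each query $X$ with $b_{E(X)}(X)$. Let $E^*$ be the set of indices exposed during this run.

Fix $j$ and all blocks other than $P_j$. Consider the auxiliary run in which each query $X$ is answered with $b_{E(X)\setminus\{j\}}(X)$. Its queries do not depend on $P_j$. They agree with those of the simulated run up to and including the first query that exposes $j$. Let $\sigma>0$ be a constant. The probability that one of the first $\lfloor\sigma n\rfloor$ probes of the form $(j,v)$ in the auxiliary run has $v\in P_j$ is at most $\sigma nB/|W|\le2\sigma B$. Since $K/q\le n^{-\delta/8}$ and $\delta t/8=4$, the probability that one of its queries satisfies (ii) for $j$ is at most
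\[
Q\cdot2^B\big(2(K+LR)/q\big)^{t+1}=O(n^{-2}).
\]
If neither event occurs and $j\in E^*$, the simulated run makes more than $\sigma n$ probes with index $j$. This holds for at most $QLR/(\sigma n)$ indices. Therefore,
\[
\mathbb E\,|E^*|\le N\big(2\sigma B+O(n^{-2})\big)+\frac{QLR}{\sigma n}\le\frac{\delta^2k}{B},
\]
where we choose first $\sigma$ and then $c$ small enough, and take $k$ large.

By Markov's inequality, with probability at least $1-\delta-o(1)\ge1-2\delta$, the blocks are disjoint and $|E^*|\le\delta k/B$. Conditioning on disjointness can only increase this probability. On this event, Eq.~\eqref{eq:local} shows that the simulated run is the true run. Its output $X$ has $x_j\le t$ for all $j\notin E^*$. By Eq.~\eqref{eq:range},
\[
b(X)\le\delta k+B|E^*|+t+h\le3\delta k.\qedhere
\]
\end{proof}

\section{Conclusion}

For $(\beta,\gamma)$-instances with fixed $\gamma<1$, and for large $k$ up to a small power of $n$, the number of evaluations of $F$ needed for a given ratio jumps at $1-e^{-\beta\gamma^2}$. Fixed ratios below it cost $O(n\log^2k)$, while fixed ratios above it, up to the greedy guarantee $1-e^{-\beta\gamma}$, cost $\Theta(nk)$. Two questions remain. The lower bound also holds when $\gamma$ bounds only the submodularity ratio, but our algorithm needs the DR ratio, so the threshold for that larger class may be lower. Also, our $\Omega(nk)$ bound does not decide whether the $O(k^2n)$ bound of~\cite{BZQ} is tight for EPORSS itself.

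\appendix
\section*{Appendix}
\subsection*{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
\emph{Gains.} Let $v\notin X$ and $\zeta=9\delta\cdot\mathbf 1[s\ge2w]$. The definition of $z_i$ gives:
\begin{itemize}
\item if $v\notin H$, then $z_i(v\mid X)=0$;
\item if $v\in H_i$, then $a+\zeta\le z_i(v\mid X)\le\beta\theta+\zeta$, with equality on the right when $\bar s_i\ge w$;
\item if $v\in H\setminus H_i$, then $\psi_i(\bar s_i)+\zeta\le z_i(v\mid X)\le\psi_i(\bar s_i)+\zeta+\delta$, with equality on the left when $\bar s_i\ge w$.
\end{itemize}
Within each case the gain does not depend on $v$, and all gains lie in $[0,2]$.

Put $\omega(v,X)=k(1-\rho^{y(v\mid X)})=a\,y(v\mid X)+O(1/k)$. For $v\notin H$, (B1) gives $1\le y(v\mid X)\le(1+2\delta)/\lambda$. Using also (B2), we have, for large $k$,
\[
a\le\omega(v,X)\le(1+3\delta)\beta\lambda\quad(v\notin H),\qquad 0\le\omega(v,X)\le2\delta\quad(v\in H).
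\]
The value $\omega(v,X)$ is the same for all $v\in H\setminus X$. If $|X|<k$, then (B3) gives an item $v\notin H$ with $y(v\mid X)\ge(1-\delta)/\lambda$, and hence $\omega(v,X)\ge(1-2\delta)\beta\lambda$.

As $z_i$ and $y$ are monotone and vanish at $\emptyset$, the same holds for $f_i$. If $r_i(X)\le\delta$, all gains of $f_i$ at $X$ are zero. If $r_i(X)>\delta$ and $k\ge2w$, then $0<1-z_i(X+v)/k\le1$, and
\begin{equation}\label{eq:gain}
\begin{aligned}
f_i(v\mid X)&=\min\big\{r_i(X)-\delta,\ \rho^{y(X)}d_i(v,X)/k\big\},\\
\text{where}\quad d_i(v,X)&=z_i(v\mid X)+\big(1-z_i(X+v)/k\big)\,\omega(v,X).
\end{aligned}
\end{equation}

\emph{DR ratio.} Let $X\subseteq Y$ and $v\notin Y$. We may assume that $r_i(Y)>\delta$. Then $r_i(X)\ge r_i(Y)$ and $\rho^{y(X)}\ge\rho^{y(Y)}$. In the cases $v\notin H$, $v\in H_i$ and $v\in H\setminus H_i$, the ratio $d_i(v,X)/d_i(v,Y)$ is at least
\[
\frac{\lambda}{1+3\delta},\qquad\frac{a}{\beta\theta+11\delta},\qquad\frac{\theta}{1+12\delta},
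\]
respectively. Each tends to $\lambda>\gamma$ as $\delta\to0$. By Eq.~\eqref{eq:gain}, $f_i$ has DR ratio at least $\gamma$ for large $w$.

\emph{Correlation ratio.} Let $|X|\le k-1$. By Eq.~\eqref{eq:gain}, it suffices to find $u\notin X$ with $d_i(u,X)\ge\beta d_i(v,X)$ for all $v\notin X$ and all $i$ with $r_i(X)>\delta$.

Suppose first that $s<2w$. Let $u$ maximize $\omega(\cdot,X)$ outside $X\cup H$. It then maximizes every relevant $d_i(\cdot,X)$ outside $X\cup H$. Since $z_i(X)\le4w\le\delta k$ for large $k$,
\[
d_i(u,X)\ge(1-\delta)(1-2\delta)\beta\lambda\ge\beta(\lambda-3\delta).
\]
For $v\in H$, we have $\zeta=0$ and $\psi_i(\bar s_i)=\theta$, so $d_i(v,X)\le\theta+3\delta=\lambda-3\delta$. Thus $u$ is $\beta$-common.

Suppose next that $s\ge2w$. Exactly $w$ integers $l$ satisfy $s<l\delta^2k\le s+\delta k$, and they all lie in $[m]$. One of them has $s_l\le\delta s$. For this $l$, we have $\bar s_l\ge w$ and $l\delta^2k-2\delta k<\bar s_l\le l\delta^2k$, so $\psi_l(\bar s_l)=\theta$. Choose $u\in H_l\setminus X$, which exists because $|H_l|=k$.

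On $z_l$, the item $u$ gains $\beta\theta+9\delta$, and no item gains more than $\theta+9\delta$. On $z_i$ with $i\ne l$, the item $u$ has the largest gain, which is at least $\theta+9\delta$. Hence $z_i(u\mid X)\ge\beta z_i(v\mid X)$ for all $i$ and $v$. For $v\in H\setminus X$, writing $\omega$ for the common value of $\omega(v,X)$,
\[
d_i(v,X)=(1-\omega/k)\,z_i(v\mid X)+(1-z_i(X)/k)\,\omega.
\]
Both coefficients of this affine function of $z_i(v\mid X)$ are nonnegative, so $d_i(u,X)\ge\beta d_i(v,X)$. For $v\notin H$,
\[
d_i(v,X)\le\beta\lambda+3\delta\le\beta\theta+9\delta\le d_i(u,X).
\]
Thus $u$ is $\beta$-common in this case too.

\emph{Optimal value.} For large $k$, there is a $k$-subset $O\subseteq H$ with $|O\cap H_i|\le\lceil k/m\rceil\le\delta k$ for all $i$. The terms of $z_i$ after the first sum have a nonnegative total. Counting the summands with $\psi_i(x)=1$ gives
\[
z_i(O)\ge k-\delta k-2w-(2\delta k+1)\ge(1-4\delta)k.
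\]
Hence $r_i(O)\le4\delta$ for all $i$, and $\opt\ge1-4\delta$.

\emph{Agreement with $F_0$.} If $X\cap H=\emptyset$, every $f_i(X)$ equals $F_0(X)$. If $X\cap H$ is a single item of $H_l$, then $z_l(X)=a$, and $z_i(X)=\theta\ge a$ for $i\ne l$. Thus $\max_ir_i(X)=\rho^{1+y(X)}$, and again $F(X)=F_0(X)$. If $|X|>K$, then $|X\setminus H|\ge(k\ln w)/a$, so $\rho^{|X\setminus H|}\le\delta$ and $F(X)=F_0(X)=1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Let $\bar f_i=\min\{f_i,T\}$. Since $\bar f_i(v\mid X)=\min\{f_i(v\mid X),(T-f_i(X))_+\}$, truncation preserves the DR bound, and a $\beta$-common item remains $\beta$-common for the $\bar f_i$.

Consider a batch step that adds $G$ to $X$, and put $\Delta=T-F(X)>T/3$. Starting from $Y_0=X$, choose $u_j$ to be $\beta$-common at $Y_{j-1}$, and let $Y_j=Y_{j-1}+u_j$. Stop at the first item $u_{r+1}\notin G$. The items exist because $r\le|G|\le g$ and $|X|+g<k$. Call $u_1,\ldots,u_r$ the \emph{chain} of this step. The step adds the whole chain.

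Since $u_{r+1}$ is not good at $X$, some objective satisfies
\[
f_i(X+u_{r+1})<F(X)+(1-\eta)\kappa\Delta.
\]
Put $J=\bar f_i(Y_r)-\bar f_i(X)$. The DR bound and Eq.~\eqref{eq:onestep} at $Y_r$ give $f_i(u_{r+1}\mid X)\ge\kappa(T-\bar f_i(Y_r))$. As $\bar f_i(X)\ge F(X)$ and $\kappa\le1$,
\[
f_i(X+u_{r+1})\ge\bar f_i(X)+\kappa(T-\bar f_i(X))-\kappa J\ge F(X)+\kappa\Delta-\kappa J.
\]
It follows that $J>\eta\Delta>\eta T/3$. In particular $r\ge1$, and some $j\le r$ has $\bar f_i(u_j\mid Y_{j-1})>\eta T/(3r)$.

Let $S$ be the total length of the chains of earlier batch steps. Each item $u'$ of these chains was chosen to be $\beta$-common at a set $Y'$ with $Y'+u'\subseteq X$. As $u_j\notin X$,
\[
\bar f_i(u'\mid Y')\ge\beta\bar f_i(u_j\mid Y')\ge\beta\gamma\eta T/(3r).
\]
In chronological order, each set $Y'+u'$ is contained in the next set $Y'$. These $S$ gains therefore sum to at most $T$, which gives $r\ge\beta\gamma\eta S/3$. After $d$ batch steps, the total chain length is thus at least $(1+\beta\gamma\eta/3)^{d-1}$. It is also at most $k$, so $d\le\ell$.
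\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We use the symmetric Lov\'asz local lemma~\cite{AS}: if each of finitely many events has probability at most $\xi$ and is mutually independent of all but at most $d$ of the others, and $e\xi(d+1)\le1$, then with positive probability none occurs.

Include each pair $(Y,j)$ in $\mathcal C$ independently with probability $n^{1-h}$. For $|Z|\le K$, let $\mathcal E_Z$ be the event that (a) or (b) fails at $Z$. Condition (a) fails with probability at most
\[
N\exp\Big(-n^{1-h}\binom{|A|-K}{h}\Big)=e^{-\Omega(n)}.
\]
A set $Y$ satisfying the inequalities in (b) is obtained from $Z$ by adding at most $p$ flags and changing at most $R$ elements of $Z\cup[q]$. The number of candidate pairs is thus at most
\[
N(n+1)^p(K+q+1)^R=O\big(n^{1+p+(h+t)/4}\big).
\]
The exponent equals $1+h/2+t/4\le h-3$, so this number is at most $n^{h-2}$ for large $n$. Hence (b) fails with probability at most $(n^{h-2}n^{1-h})^{L+1}=n^{-L-1}$, and $\Pr[\mathcal E_Z]\le n^{-L}$ for large $n$.

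The event $\mathcal E_Z$ depends only on pairs with $|Y\triangle Z|\le h+p+R$. It is therefore mutually independent of all events $\mathcal E_{Z'}$ with $|Z\triangle Z'|>L-1$. As $|U|\le n$, we may take $d+1\le(n+1)^{L-1}$. Since $e\,n^{-L}(n+1)^{L-1}\le1$ for large $n$, the required family exists.
\end{proof}

\end{document}
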